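# Thompson Sampling without Confidence Sets: A Short Proof of the Regret Bound for Spectral Dynamics Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

Ren, Zhang, Szepesvári and Dai bound the Bayesian regret of Thompson sampling, for nonlinear dynamics with Gaussian noise, by $\tilde O(H\sqrt{TD\log N})$. Here $D$ and $N$ are the eluder dimension and the covering number of the model class at scale $T^{-1/2}$. Most of the work in such proofs goes into **i)** building confidence sets around a least-squares estimator, and **ii)** a pigeonhole construction that bounds their widths. We give a proof that needs neither. The first is replaced by the fact that a posterior sample has the same expected training loss as the true model. The second is replaced by applying the definition of the eluder dimension to one random subset of the episodes. The proof consists of three short lemmas, has explicit constants, and does not require the dynamics to be bounded.

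## 1 Introduction

Many control problems are modeled by a transition $s'=f^*(s,a)+\xi$, where $f^*$ is unknown and $\xi$ is Gaussian. Ren et al. [2022] observed that this model is a linear MDP whose features can be read off from $f^*$. Their algorithm, Spectral Dynamics Embedding (SPEDE), learns these features by Thompson sampling, and their main theorem bounds its expected regret for a general class of dynamics.

Their proof goes through a different, optimistic algorithm. It uses a least-squares estimator, time-uniform confidence sets, a stopping-time simulation lemma and a bound on sums of widths. None of these objects appears in the theorem, which suggests a question:

<p align="center"><em>Can the bound be derived <b>directly</b> from the definitions of posterior sampling and eluder dimension?</em></p>

There are two obstacles.

- **i)** The sampled model depends on adaptively collected data, and the prior is arbitrary, so it is not obvious that the sample is close to the truth even on past data.
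- **ii)** The eluder dimension only restricts sequences with very small past error, while the sampled model has a past error of the order of the metric entropy.

We overcome the first with an identity between two expected losses, and the second by discarding episodes at random. Section 3 explains the two ideas and Section 4 states the result. Appendix A is the complete proof. Beyond elementary Gaussian calculations, it uses only the inequalities of Jensen and Pinsker.

### 1.1 Related Work

The **confidence-set analysis** of posterior sampling with general function classes is due to Russo and Van Roy [2013, 2014] for bandits and Osband and Van Roy [2014] for MDPs. Ren et al. [2022] combine it with the simulation lemma of Kakade et al. [2020]. A shorter simulation lemma was already available: telescope the Bellman equation as in Osband et al. [2013], then bound each term by total variation as in Fan and Ming [2021]. Our Lemma 2 is that argument, and we claim no novelty for it.

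The closest earlier work is on **decoupling inequalities**. Dann et al. [2021] and Zhong et al. [2022] analyze optimistically modified posteriors by trading prediction error against expected in-sample error, separately for each step of the horizon. We follow this plan. Inequalities of the form of our Lemma 3 are theirs (see Proposition 3 of Dann et al.), and they prove them by assigning the rounds to a family of buckets. Our proof instead borrows the sample-and-delete method of combinatorics [Alon and Spencer, 2016], as used in the proof of the crossing lemma by Chazelle, Sharir and Welzl [see Aigner and Ziegler, 2018]. We have not seen it used for this purpose.

Our in-sample bound draws on **likelihood methods**. Taking the expectation of a fractional power of the likelihood ratio is standard [e.g., Zhang, 2006]. Tang et al. [2023] analyze posterior sampling through likelihoods on a finite set of models, with a confidence set. Exchanging a posterior sample for the truth inside an expectation is the posterior sampling lemma of Osband et al. [2013], known in statistical physics as the Nishimori identity [Zdeborová and Krzakala, 2016]. We apply it to the training loss of a rounded model.

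Recent work on **specific model classes** treats Gaussian process priors by chaining [Flynn et al., 2026], and tabular and linear mixture MDPs by variance arguments [Goo and Hong, 2026]. Those settings differ from the general class considered here.

## 2 Preliminaries

The state space is $\mathbb R^d$ with Euclidean norm $\|\cdot\|$, the action space is $\mathcal A$, and the reward $r$ is known. There are $K$ episodes of length $H$, and $T=KH$. The function $f^*$ is drawn once from a prior on a class $\mathcal F$. Writing $z_h^k=(s_h^k,a_h^k)$, episode $k$ evolves by

$$s_0^k\sim\rho,\qquad s_{h+1}^k=f^*(z_h^k)+\xi_h^k,\qquad \xi_h^k\sim\mathsf N(0,\sigma^2I),\qquad h=0,\dots,H-1 .$$

Each initial state and each noise vector is independent of everything generated before it, including $f^*$. Let $V_h^\pi$ and $V_h^*$ be the value function of a policy $\pi$ and the optimal value function under $f^*$.

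Let $\mathcal H_k$ be the list of transitions observed before episode $k$. Thompson sampling (Algorithm 1 of Ren et al.) draws $f_k$ from the posterior of $f^*$ given $\mathcal H_k$. It then runs the greedy policy $\pi_k$ obtained by dynamic programming in the model $f_k$. As usual, we take the maximizing actions to exist and all objects to be measurable. The only property of the posterior that we need is

$$(f_k,\mathcal H_k)\ \text{ and }\ (f^*,\mathcal H_k)\ \text{ have the same law.}\tag{1}$$

**Remark (Role of the representation).** SPEDE uses its spectral features to carry out the dynamic programming. The regret depends only on the resulting policy, so the features do not enter the analysis.

## 3 Key Observations

**Loss matching.** Let $L(f)$ be the squared prediction loss of $f$ on $\mathcal H_k$, and let $f\mapsto\bar f$ round each model to a fixed finite cover of $\mathcal F$. By (1),

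$$\boxed{\ \mathbb E\,L(\bar f_k)=\mathbb E\,L(\bar f^*)\ }$$

The model on the left depends on the noise in a complicated way. The model on the right is independent of the noise, so its expected loss is easy to compute. This identity does the job usually done by the minimizing property of least squares.

**Random thinning.** Suppose that in each of $n$ rounds the current model errs by more than $\epsilon$ at the current point. Let $S$ be the total squared error of these models at their earlier points. The definition of the eluder dimension $D$ immediately gives the weak bound $n\le D+S/\epsilon^2$. But $n$ counts rounds, while $S$ is a sum over pairs of rounds. Keeping each round with probability $p$ and applying the same weak bound therefore gives

$$\boxed{\ pn\le D+p^2S/\epsilon^2\ }$$

This is linear in $S$, so it suffices to control $S$ in expectation. No high-probability event is needed.

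## 4 Theoretical Guarantees

The quantity to be bounded is

$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_0^*(s_0^k)-V_0^{\pi_k}(s_0^k)\big].$$

Expectations are over the prior, the samples and the trajectories.

### 4.1 Assumptions

**Assumption 1 (Bounded Reward).** The reward takes values in $[0,1]$.

**Assumption 2 (Realizability).** Almost surely, $f^*\in\mathcal F$.

**Definition 1 (Covering Number).** $\mathcal N(\mathcal F,\alpha)$ is the least size of a set $\mathcal G\subseteq\mathcal F$ such that every $f\in\mathcal F$ has some $\bar f\in\mathcal G$ with $\sup_z\|f(z)-\bar f(z)\|\le\alpha$.

**Definition 2 (Eluder Dimension [Osband and Van Roy, 2014]).** Let $\mathcal F-\mathcal F=\{f-f':f,f'\in\mathcal F\}$. Then $\dim_E(\mathcal F,\alpha)$ is the largest $m$ for which there are $\epsilon\ge\alpha$, points $z_1,\dots,z_m$ and functions $g_1,\dots,g_m\in\mathcal F-\mathcal F$ with

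$$\|g_i(z_i)\|>\epsilon\quad\text{and}\quad\sum_{j<i}\|g_i(z_j)\|^2\le\epsilon^2\qquad\text{for all } i\le m.$$

**Assumption 3 (Finite Complexity).** Both quantities are finite at the scale $\alpha$ under consideration.

**Remark.** These are the definitions used by Ren et al. They also assume that the functions in $\mathcal F$ are uniformly bounded, which we do not need.

### 4.2 Main Result

**Theorem 1 (Regret Bound).** *Let $\alpha>0$, suppose Assumptions 1–3 hold, and put*

$$N=\mathcal N(\mathcal F,\alpha),\qquad D=\max\{1,\dim_E(\mathcal F,\alpha)\},\qquad \beta=16\log(2N)+\frac{6T\alpha^2}{\sigma^2}.$$

*For every prior and all $K,H\ge 1$,*

$$\mathbb E[\mathrm{Regret}(K)]\le\frac{HT\alpha}{\sigma}+2H\sqrt{TD\beta}\,\log\Big(e+\frac\sigma\alpha\Big).\tag{2}$$

*In particular, $\alpha=T^{-1/2}$ gives the main theorem of Ren et al. [2022]:*

$$\mathbb E[\mathrm{Regret}(K)]\le\tilde O\Big(\sqrt{H^2T}\cdot\sqrt{\log\mathcal N(\mathcal F,T^{-1/2})}\cdot\sqrt{\dim_E(\mathcal F,T^{-1/2})}\Big).\tag{3}$$

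As in the original, $\sigma$ is treated as a constant in (3). In the degenerate case $N=1$, the two complexity factors in (3) must be read as at least one.

*Proof Sketch.* Loss matching shows that the expected squared error of $f_k$ on past data is at most $\sigma^2\beta$ (Lemma 1). The regret is at most $H$ times the sum of the errors of $f_k$ on new data, measured in units of $\sigma$ and truncated at one (Lemma 2). Random thinning bounds the errors on new data by those on past data (Lemma 3). Appendix A gives the details.

**Small noise.** With $\alpha=\sigma T^{-1/2}$ we have $\beta\le25\log(2N)$, and (2) gives

$$\mathbb E[\mathrm{Regret}(K)]\le 11H\sqrt{TD\log(2N)}\,\log(e+\sqrt T).$$

Here $\sigma$ enters only through the scale of $N$ and $D$. Ren et al. obtain a refinement of this kind in their appendix by a further argument that separates good and bad episodes.

**Compared with Ren et al. [2022] and Osband and Van Roy [2014].** The confidence radius of Osband and Van Roy contains a discretization term of order $T\alpha$, and they take a cover at scale $T^{-2}$. At scale $T^{-1/2}$ that term would be of order $\sqrt T$. Ren et al. use the same discretization, but their radius counts this error $H$ times, although it is incurred on all $KH$ transitions. In Lemma 1 the term linear in $\alpha$ has mean zero, and only $T\alpha^2$ remains. The short proof therefore also justifies the scale $T^{-1/2}$ stated in (3).

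The factor hidden in our $\tilde O$ is $\log T$, where their calculation displays $\sqrt{\log T}$. We make no claim about the UCB algorithm that they introduce as a proof device.

## 5 Conclusion

The regret bound for SPEDE follows from an identity between expected losses, a telescoping sum and a random subset of the episodes. The argument works in expectation throughout and concerns only the algorithm that is actually run. The resulting bound depends on the state dimension and the size of the dynamics only through $N$ and $D$.

## A Technical Proof

Measuring states in units of $\sigma$ replaces $\alpha$ by $\alpha/\sigma$ and leaves the regret, $N$, $D$ and $\beta$ unchanged. We therefore assume $\sigma=1$. Write

$$\|g\|_{E_k}^2=\sum_{j<k}\sum_{h<H}\|g(z_h^j)\|^2 .$$

### A.1 Error on Past Data

**Lemma 1 (Loss Matching).** *For every $k\le K$, we have $\mathbb E\|f_k-f^*\|_{E_k}^2\le16\log N+6T\alpha^2\le\beta$.*

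*Proof.* Fix a cover $\mathcal G$ of size $N$, and let $\bar f$ be its first element within uniform distance $\alpha$ of $f$. Define

$$L(f)=\sum_{j<k}\sum_{h<H}\|s_{h+1}^j-f(z_h^j)\|^2,\qquad X(f)=\sum_{j<k}\sum_{h<H}\big\langle(f-f^*)(z_h^j),\,\xi_h^j\big\rangle .$$

Expanding the square gives

$$L(f)-L(f^*)=\|f-f^*\|_{E_k}^2-2X(f).\tag{4}$$

The function $\bar f^*-f^*$ is bounded by $\alpha$, and $\xi_h^j$ is independent of $(f^*,z_h^j)$. Hence $L(f^*)$ and $L(\bar f^*)$ are integrable and $\mathbb EX(\bar f^*)=0$. Since $L(\bar f)$ is a function of $(f,\mathcal H_k)$, (1) and (4) give

$$\mathbb E[L(\bar f_k)-L(f^*)]=\mathbb E[L(\bar f^*)-L(f^*)]\le T\alpha^2.\tag{5}$$

Next let $M(f)=\exp\big(\tfrac12X(f)-\tfrac18\|f-f^*\|_{E_k}^2\big)$. For fixed $f$, this is a product of factors $\exp(\langle v,\xi_h^j\rangle-\|v\|^2/2)$, where $v=\tfrac12(f-f^*)(z_h^j)$ is determined before $\xi_h^j$ is drawn. Each factor has conditional mean one, so $\mathbb EM(f)=1$. By Jensen's inequality,

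$$\mathbb E\log M(\bar f_k)\le\log\mathbb E\sum_{f\in\mathcal G}M(f)=\log N.\tag{6}$$

By (4), every $f$ satisfies $\|f-f^*\|_{E_k}^2=8\log M(f)+2\,(L(f)-L(f^*))$. Taking $f=\bar f_k$ and using (5) and (6),

$$\mathbb E\|\bar f_k-f^*\|_{E_k}^2\le8\log N+2T\alpha^2 .$$

Finally, $\|f_k-f^*\|_{E_k}^2\le2\|\bar f_k-f^*\|_{E_k}^2+2T\alpha^2$. ∎

### A.2 Simulation Lemma

**Lemma 2 (Simulation).** *We have*

$$\mathbb E[\mathrm{Regret}(K)]\le H\,\mathbb E\sum_{h<H}\sum_{k\le K}\min\{1,\|(f_k-f^*)(z_h^k)\|\}.$$

*Proof.* Fix $k$. Let $W_h$ be the optimal value function of the model $f_k$, so that $0\le W_h\le H$ and $W_H=0$. Put $U_h(m)=\int W_{h+1}\,d\mathsf N(m,I)$. Since $\pi_k$ is greedy for $f_k$,

$$W_h(s_h^k)=r(z_h^k)+U_h(f_k(z_h^k)),\qquad\text{while}\qquad \mathbb EW_{h+1}(s_{h+1}^k)=\mathbb EU_h(f^*(z_h^k)).$$

By (1) and the independence of $s_0^k$, we have $\mathbb EV_0^*(s_0^k)=\mathbb EW_0(s_0^k)$. The expected regret of episode $k$ therefore telescopes:

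$$\mathbb E\Big[W_0(s_0^k)-\sum_{h<H}r(z_h^k)\Big]=\sum_{h<H}\mathbb E\big[U_h(f_k(z_h^k))-U_h(f^*(z_h^k))\big].$$

The KL divergence between $\mathsf N(m,I)$ and $\mathsf N(m',I)$ is $\|m-m'\|^2/2$. By Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, their total variation distance is at most $\min\{1,\|m-m'\|\}$. Hence $U_h(m)-U_h(m')\le H\min\{1,\|m-m'\|\}$. Summing over $k$ proves the lemma. ∎

### A.3 Sum of Errors on New Data

**Lemma 3 (Random Thinning).** *Let $\alpha,\lambda\in(0,1]$. For any points $z_1,\dots,z_K$ and any $g_1,\dots,g_K\in\mathcal F-\mathcal F$,*

$$\sum_{k\le K}\min\{1,\|g_k(z_k)\|\}\le K\alpha+\Big(\frac D\lambda+\lambda S\Big)\log\frac1\alpha,\qquad\text{where } S=\sum_{j<k\le K}\|g_k(z_j)\|^2 .$$

*Proof.* Let $n(\epsilon)$ be the number of indices $k$ with $\|g_k(z_k)\|>\epsilon$. Fix $\epsilon\in[\alpha,1]$, and form a set $J$ by keeping each of these indices independently with probability $p=\lambda\epsilon$.

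For $k\in J$ let $S_k=\sum_{j\in J,\,j<k}\|g_k(z_j)\|^2$. The indices with $S_k\le\epsilon^2$, taken in increasing order, satisfy the conditions of Definition 2, so there are at most $D$ of them. Every other index in $J$ has $S_k/\epsilon^2>1$. Thus

$$|J|\le D+\frac1{\epsilon^2}\sum_{k\in J}S_k .$$

A given pair of indices lies in $J$ with probability at most $p^2$. Taking expectations gives $p\,n(\epsilon)\le D+p^2S/\epsilon^2$, that is,

$$n(\epsilon)\le\frac1\epsilon\Big(\frac D\lambda+\lambda S\Big).$$

The sum in the lemma equals $\int_0^1n(\epsilon)\,d\epsilon\le K\alpha+\int_\alpha^1n(\epsilon)\,d\epsilon$, and the claim follows. ∎

### A.4 Proof for Theorem 1

*Proof.* Let $\lambda=\sqrt{HD/(K\beta)}$, and note that $\beta\ge1$. The regret never exceeds $T$. This proves (2) when $\alpha>1$. It also proves (2) when $\lambda>1$, because then $K\le HD$ and so $T\le H\sqrt{TD}$.

Otherwise, for each $h$ apply Lemma 3 to the realized points $z_h^1,\dots,z_h^K$ and the functions $g_k=f_k-f^*$. The $H$ resulting values of $S$ add up to $\sum_k\|f_k-f^*\|_{E_k}^2$, whose expectation is at most $K\beta$ by Lemma 1. Lemma 2 now gives

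$$\mathbb E[\mathrm{Regret}(K)]\le H\Big[T\alpha+\Big(\frac{HD}\lambda+\lambda K\beta\Big)\log\frac1\alpha\Big]=HT\alpha+2H\sqrt{TD\beta}\,\log\frac1\alpha ,$$

which proves (2).

In the original units, the choice $\alpha=T^{-1/2}$ turns (2) into

$$\mathbb E[\mathrm{Regret}(K)]\le\frac{H\sqrt T}{\sigma}+2H\sqrt{TD\,\big(16\log(2N)+6\sigma^{-2}\big)}\;\log(e+\sigma\sqrt T).$$

If $N\ge2$, then $\log(2N)\le2\log N$. Moreover, two members of $\mathcal F$ then differ by more than $\alpha$ at some point, so $D=\dim_E(\mathcal F,\alpha)$. This gives (3), and the case $N=1$ is covered by the convention stated after the theorem. ∎
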